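# Quadrature Without Norm Bounds: The Complexity of Inference in Mixed Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature methods for the partition function come with error guarantees, but their cost is governed by the norm of the parameter. For discrete models on thin graphs, the junction tree algorithm needs no norm bound. We determine what happens in mixed models whose continuous variables are conditionally independent given the discrete ones. Suppose that the model is given by tables of total bit length $N$ along a path decomposition with at most $c$ continuous variables per bag. We give a deterministic algorithm that computes the log-partition function to accuracy $\epsilon$, for arbitrary parameters, in time

$$N^{\mathcal O((\log N)^{\lceil c/2\rceil})}\cdot\mathrm{polylog}(1/\epsilon).$$

Under the exponential time hypothesis, the order of this exponent is optimal for every $c\ge1$. In particular, a discrete Markov chain coupled to a single Gaussian variable has complexity $N^{\Theta(\log N)}$. Pathwidth cannot be replaced by treewidth: approximate inference is NP-hard for Gaussian–Bernoulli restricted Boltzmann machines of treewidth two.

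## 1 INTRODUCTION

Marginal inference and maximum-likelihood (ML) estimation in undirected graphical models both rest on the partition function. Piatkowski and Morik (2016, 2018) approximate it by replacing the exponential function with a polynomial, which can be integrated term by term. Their guarantee holds on every graph, but the degree grows with the parameter norm and the number of samples grows exponentially. They name models with both discrete and continuous variables as a direction for further research. This raises a basic question: can the structure of a mixed model take the place of a norm bound?

For discrete models, bounded treewidth suffices (Lauritzen and Spiegelhalter, 1988). In mixed models, messages are mixtures with exponentially many components. Exact propagation joins all discrete neighbours of a continuous variable into one clique (Lauritzen, 1992). Gaussian sum filters (Alspach and Sorenson, 1972) discard or merge components, without a worst-case bound on the relative error. Lerner and Parr (2001) proved that approximate inference is NP-hard even on polytrees, by passing partial sums along a chain of adjacent continuous variables. Positive results in related settings assume trees of bounded diameter (Zeng et al., 2020) or, for optimization, small treewidth after the continuous variables have been eliminated (Khajavirad, 2026).

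We study models in which continuous variables interact only through discrete ones, but may have any number of neighbours. Examples are Gaussian–Bernoulli restricted Boltzmann machines, and discrete sequence models in which latent continuous effects act on overlapping periods of time. Our results are as follows:

- We give a quadrature filter that runs in quasi-polynomial time on graphs of bounded pathwidth. Its cost is polylogarithmic in the parameter norm and in $1/\epsilon$ (Theorem 1). It also yields marginals and ML estimates.
- We prove a matching lower bound under the exponential time hypothesis (Theorem 3). The first continuous variable per bag costs a factor $\log N$ in the exponent, and so does every further *pair*.
- We prove NP-hardness at treewidth two, with binary and Gaussian variables only (Theorem 4). Unlike discrete inference, mixed inference thus separates pathwidth from treewidth.

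Several ideas come from earlier work. Propagating convex hulls through a graphical model is due to Pachter and Sturmfels (2004). Local moment matching is used by Litterer and Lyons (2012). The zero-temperature case with one global continuous variable is the parametric shortest path problem (Gusfield, 1980; Nikolova et al., 2006; Barth et al., 2022). Our round-by-round counting of cells follows Bartlett et al. (1998). The mirrored gadget in Section 5.1 is inspired by the breakpoint constructions of Carstensen (1983) and Mulmuley and Shah (2001).

## 2 NOTATION AND BACKGROUND

**Graphical Models:** Each vertex of the graph $G=(V,E)$ is discrete or continuous. Throughout, *no two continuous vertices are adjacent*. A continuous vertex may be vector-valued, so that small groups of interacting continuous variables can be treated as one vertex.

A path decomposition is a sequence of $m\ge2$ vertex sets, called bags. Every clique lies in a bag, and the bags that contain a vertex $v$ form an interval $I_v\subseteq[m]=\{1,\dots,m\}$. We assume that each bag contains at most $c$ continuous vertices. The joint state $s_t$ of the discrete vertices in bag $t$ takes at most $q$ values. A *trajectory* on an interval $J\subseteq[m]$ is a sequence $(s_t)_{t\in J}$ in which consecutive states agree on shared vertices. Trajectories on $[m]$ are exactly the joint states of all discrete variables.

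**Exponential Families:** A continuous vertex $v$ has a base measure $\nu_v$ and a statistic $\psi_v(x_v)\in\mathbb R^D$. The sufficient statistic $\phi$ of the model consists of the indicators of discrete clique states and, for cliques that contain $v$, their products with $\psi_v$. After assigning each clique to a bag, we have

$$\langle\theta,\phi(s,x)\rangle=\sum_{t=1}^m\Big(f_t(s_t)+\sum_{v:\,t\in I_v}\langle\eta_{t,v}(s_t),\psi_v(x_v)\rangle\Big).$$

From now on, $v$ ranges over continuous vertices. The input consists of the decomposition and the rational tables $f_t$ and $\eta_{t,v}$. Its bit length is $N$. For a trajectory $s$ on $J$, put $\eta_v(s)=\sum_{t\in I_v\cap J}\eta_{t,v}(s_t)$. With $A_v(\eta)=\ln\int e^{\langle\eta,\psi_v\rangle}\,\mathrm d\nu_v$, the log-partition function is

$$A(\theta)=\ln\sum_s\exp\Big(\sum_t f_t(s_t)+\sum_vA_v(\eta_v(s))\Big).\tag{1}$$

We assume that (1) is finite, and that the convex functions $A_v$ can be evaluated with error $2^{-b}$ in time polynomial in $b$ and the bit length of the argument. This covers Gaussian, exponential, gamma, beta and Dirichlet variables. The numbers $c$ and $D$ are fixed, and constants in $\mathcal O(\cdot)$ may depend on them.

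**Quadrature:** Consider finitely many rational points in $\mathbb R^d$ with non-negative weights. By Carathéodory's theorem, there are new non-negative weights, at most $(k+1)^d$ of them non-zero, that give the same integral to every polynomial of degree at most $k$ (Tchakaloff, 1957). They form a basic feasible solution of a linear system. For fixed $d$, they can hence be found in polynomial time.

**Further Facts:** In fixed dimension, $n$ affine functions have $(n+1)^{\mathcal O(1)}$ sign patterns in $\{-,0,+\}^n$, and convex hulls can be computed in polynomial time. The exponential time hypothesis (ETH) implies that the independence number of an $n$-vertex graph cannot be computed in time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 THE QUADRATURE FILTER

This section proves the following result.

**Theorem 1 (Inference Without Norm Bounds)** *For $\epsilon\in(0,1)$, a deterministic algorithm computes $A(\theta)$ with additive error at most $\epsilon$ in time*

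$$(mq)^{\mathcal O((\log m)^{\lceil c/2\rceil})}\cdot(N+\log(1/\epsilon))^{\mathcal O(1)}.$$

We first compress a mixture to a size that is polynomial in the number of its extreme components. We then count the extreme components.

### 3.1 COMPRESSING A MIXTURE

**Definition 1 (Lists)** *A list $\mathcal L$ is a finite collection of points $(\eta,h)\in\mathbb R^d\times\mathbb R$ with weights $w\ge0$. We call $h$ the height. For $y\in\mathbb R^d$, put*

$$F_{\mathcal L}(y)=\sum w\,e^{\langle\eta,y\rangle+h},\qquad g_{\mathcal L}(y)=\max\,(\langle\eta,y\rangle+h).$$

*The hull $P(\mathcal L)$ is the convex hull of the points plus the ray $\{(0,-r):r\ge0\}$. Its vertices are the extreme points of $\mathcal L$. Points of weight zero count in $g_{\mathcal L}$ and in $P(\mathcal L)$.*

A single polynomial of low degree cannot approximate the exponential on the whole range of the exponent. We therefore split the list into groups, each of which is, for every $y$, either negligible or confined to a short range.

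**Lemma 1 (Compression)** *Fix $d$. Let $\mathcal L$ be a rational list with total weight $W$, with $K$ extreme points, and with points of bit length at most $b$. Let $T\ge1$ be an integer. In time polynomial in $T$ and the size of $\mathcal L$, one can compute a reweighted sublist $\mathcal L'$ with the following properties. It has the same hull, $(K+b+T)^{\mathcal O(1)}$ points, total weight at most $W$, and*

$$|F_{\mathcal L'}(y)-F_{\mathcal L}(y)|\le(2W+1)\,e^{-T}e^{g_{\mathcal L}(y)}\qquad\text{for all }y\in\mathbb R^d.$$

*Its weights are multiples of $2^{-j}$ for some $j=\mathcal O(T+\log(K+b))$.*

**Proof.** Describe $P(\mathcal L)$ by $(K+1)^{\mathcal O(1)}$ linear inequalities of bit length $\mathcal O(b)$. The slack of such an inequality at a point of the list is zero or lies in $[2^{-\mathcal O(b)},2^{\mathcal O(b)}]$. Put two points in the same group if, for every inequality, their slacks are both zero or lie in the same interval $[2^i,2^{i+1})$. The group of a point is determined by the signs of $(K+b)^{\mathcal O(1)}$ affine functions on $\mathbb R^{d+1}$. Hence there are $(K+b)^{\mathcal O(1)}$ groups.

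Replace each group by a quadrature rule on its own points that is exact up to degree $16T$. This preserves the weight of the group. Keep all extreme points, with weight zero if necessary.

Fix $y$, and consider the deficit $\Delta(\eta,h)=g_{\mathcal L}(y)-\langle\eta,y\rangle-h$. It is affine and non-negative on $P(\mathcal L)$. By Farkas' lemma, it is a non-negative combination of the slacks and the constant $1$. The deficits within a group therefore differ by a factor of at most two.

A group of weight $W'$ contributes $e^{g_{\mathcal L}(y)}\sum we^{-\Delta}$. If all its deficits are at least $T$, then $\sum we^{-\Delta}$ lies in $[0,W'e^{-T}]$ both before and after reweighting. Otherwise, all its deficits lie in $[0,2T]$. On this interval, the Taylor polynomial of $e^{-\Delta}$ of degree $16T-1$ has error at most

$$\frac{(2T)^{16T}}{(16T)!}\le(e/8)^{16T}\le e^{-T}.$$

The rule integrates this polynomial exactly, so the sum changes by at most $2W'e^{-T}$.

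Finally, round the weights down to multiples of $2^{-j}$, with $j$ chosen so that the total loss is at most $e^{-T}$. ■

### 3.2 COUNTING EXTREME POINTS

In this subsection, each $A_v$ is replaced by an arbitrary convex function $B_v:\mathbb R^D\to\mathbb R$.

Call $v$ *open* at time $t$ if $t,t+1\in I_v$. For a state $\sigma$ of bag $t$, the *full list* $\mathcal E_{t,\sigma}$ has one point for every trajectory $s$ on $[t]$ that ends in $\sigma$, namely

$$\eta=(\eta_v(s))_{v\text{ open}},\qquad h=\sum_{u\le t}f_u(s_u)+\sum_{v:\,\max I_v\le t}B_v(\eta_v(s)).\tag{2}$$

**Theorem 2 (Number of Extreme Points)** *Every full list has at most $(mq)^{\mathcal O((\log m)^{\lceil c/2\rceil})}$ extreme points.*

Fix an order on the states of each bag. The *best* trajectory in a set is the lexicographically first among those that maximize the objective under consideration.

**Definition 2 (Extremal Trajectories)** *Let $J$ be an interval. A vertex $v$ with $I_v\cap J\ne\emptyset$ is outer if $I_v$ contains an endpoint of $J$, and inner otherwise. For $y=(y_v)_{v\text{ outer}}$, put*

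$$H_J(s;y)=\sum_{t\in J}f_t(s_t)+\sum_{v\text{ inner}}B_v(\eta_v(s))+\sum_{v\text{ outer}}\langle y_v,\eta_v(s)\rangle.$$

*The set $\mathcal S(J)$ consists of the trajectories on $J$ that are, for some $y$, best among those with the same first and last state.*

The dimension of $y$ is at most $2cD$. Convexity implies that extremality passes to subintervals.

**Lemma 2 (Locality)** *Let $s$ be best among the trajectories on $J$ with its end states, for an objective $\sum_{t\in J}f_t(s_t)+\sum_vC_v(\eta_v(s))$. Suppose that all $C_v:\mathbb R^D\to\mathbb R$ are convex, and that $C_v=B_v$ for the inner vertices of $J$. Then $s|_{J'}\in\mathcal S(J')$ for every interval $J'\subseteq J$.*

**Proof.** Inner vertices of $J'$ are inner for $J$. For each outer vertex of $J'$, let $y_v$ be a subgradient of $C_v$ at $\eta_v(s)$. Let $s'$ be a trajectory on $J'$ with the same end states as $s|_{J'}$. By the subgradient inequality, splicing $s'$ into $s$ raises the objective by at least $H_{J'}(s';y)-H_{J'}(s|_{J'};y)$. Splicing also respects the lexicographic order. If $s'$ were better than $s|_{J'}$, the spliced trajectory would thus be better than $s$. ■

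Call $v$ *local* for $J$ if $I_v$ meets $J$ but does not contain it. The *load* of $J$ is the largest number of local vertices in a bag $t\in J$. For $j\ge0$, let $K_j$ be the maximum of $q$ and of $|\mathcal S(J)|$ over all intervals of load at most $j$. Put $K_{-1}=K_{-2}=q$.

In the following recursion, only the term with index $j-2$ has a logarithmic exponent. This is the origin of $\lceil c/2\rceil$.

**Lemma 3 (Two-Step Recursion)** *For $j\ge0$,*

$$K_j\le(mK_{j-1})^{\mathcal O(1)}\,(mK_{j-2})^{\mathcal O(\log m)}.$$

**Proof.** Let $J$ have load at most $j$. Below, "local" and "inner" refer to $J$.

*Segments.* Split $J$ greedily from the left into segments $J_1,\dots,J_r$. Let $t$ be the first position not yet used. If bag $t$ contains no local vertex, the next segment is $J_i=\{t\}$. Otherwise, let $v_i$ be a local vertex in bag $t$ whose interval reaches farthest to the right, and put $J_i=[t,\max I_{v_i}]\cap J$. Then $v_i$ covers $J_i$, so $J_i$ has load at most $j-1$. In both cases, $|\mathcal S(J_i)|\le K_{j-1}$.

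*Windows.* For $i<r$, let $e_i=\max J_i$. A local vertex *crosses* $e_i$ if its interval contains $e_i$ and $e_i+1$. By the greedy choice, a crossing vertex does not occur in the first bag of $J_i$. Hence it starts inside $J_i$, and $v_i$ exists and differs from it.

If no vertex crosses, put $W_i=\{e_i\}$. Otherwise, let $u$ be a crossing vertex that starts first, and put $W_i=[\min I_u,e_i]\subseteq J_i$. Both $u$ and $v_i$ cover $W_i$, so its load is at most $j-2$. In both cases, $|\mathcal S(W_i)|\le K_{j-2}$.

*A layered graph.* Fix the first and last state on $J$, in one of at most $q^2$ ways. Build a layered multigraph with a source, a sink, and intermediate layers $\mathcal S(W_1),\dots,\mathcal S(W_{r-1})$. A node of layer $i-1$ has one outgoing edge for each compatible $s'\in\mathcal S(J_i)$. This edge leads to $s'|_{W_i}$, which is a node by Lemma 2, or to the sink if $i=r$. Edges at the source and the sink must respect the fixed end states.

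Every inner vertex is local. If its interval ends in $J_i$, it is therefore contained in $W_{i-1}\cup J_i$, where $W_0=\emptyset$. Thus $H_J(s;y)$ is a sum of edge weights, each affine in $y$. Every source–sink path is a trajectory. By Lemma 2, every member of $\mathcal S(J)$ with the fixed end states is such a path, and hence is the best path for some $y$.

*Counting best paths.* The best edge between any two nodes is determined by the signs of at most $mK_{j-2}K_{j-1}^2$ affine functions of $y$. These split the parameter space into $(mK_{j-1})^{\mathcal O(1)}$ cells.

Now merge consecutive runs of layers in pairs, for $\lceil\log_2m\rceil$ rounds. Suppose that on some cell, the best path through each current run is constant for each pair of end nodes. Its weight is then affine on the cell. A best path through two merged runs is a concatenation of two best paths, with one candidate per middle node. One round therefore needs at most $mK_{j-2}^4$ comparisons in total. They split the cell into $(mK_{j-2})^{\mathcal O(1)}$ cells.

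After the last round, the best source–sink path is constant on each cell. Multiplying the counts proves the lemma. ■

**Proof of Theorem 2.** Lemma 3 and induction give

$$\log(mK_j)=\mathcal O\big((\log m)^{\lfloor j/2\rfloor+1}\log(mq)\big).\tag{3}$$

If no vertex is open at time $t$, there is one extreme point. Otherwise, let $v$ be an open vertex that starts first. The interval $J'=I_v\cap[t]$ has load at most $c-1$.

An extreme point is the unique point of the hull that maximizes $\langle\eta,y\rangle+h$ for some $y$. Let $s$ be the best trajectory on $[t]$ ending in $\sigma$ for this objective. Lemma 2 gives $s|_{J'}\in\mathcal S(J')$. This restriction determines $\eta$, and distinct extreme points have distinct $\eta$. There are thus at most $K_{c-1}$ extreme points. Apply (3), and note that $\lfloor(c-1)/2\rfloor+1=\lceil c/2\rceil$. ■

### 3.3 THE ALGORITHM

Rounding $A_v$ could destroy the convexity on which Theorem 2 depends. We avoid this as follows. When $v$ is eliminated, collect the values of $\eta_v$ in all current lists. Evaluate $A_v$ at these values, rounding upwards with error at most $e^{-T}$. Let $B_v$ be the lower convex envelope of the results, extended to $\mathbb R^D$ as a maximum of finitely many affine functions. Since $A_v$ is convex,

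$$A_v\le B_v\le A_v+e^{-T}\quad\text{at all collected values.}\tag{4}$$

**Algorithm 1: Quadrature Filter**

**input** tables $f_t,\eta_{t,v}$ and accuracy $\epsilon$
**output** approximation to $A(\theta)$

1. Choose an integer $T=\mathcal O(m\log(2q)+\log(1/\epsilon))$ such that $\delta=(c+9q^m)e^{-T}\le\epsilon/(8m)$.
2. Start at time $0$ with one dummy state. Its list has one point, of height $0$ and weight $1$.
3. For $t=1,\dots,m$:
   - For each state $\sigma$, let $\mathcal L_{t,\sigma}$ be the union of the lists of its compatible predecessors. Append a zero coordinate for each $v$ with $\min I_v=t$. Add $\eta_{t,v}(\sigma)$ to each coordinate $\eta_v$, and $f_t(\sigma)$ to the height.
   - For each $v$ with $\max I_v=t$, construct $B_v$. In all lists, add $B_v(\eta_v)$ to the height and delete the coordinate $\eta_v$.
   - Compress each $\mathcal L_{t,\sigma}$ by Lemma 1.
4. Return $\ln\sum we^h$, summed over all final lists, with error at most $\epsilon/2$.

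**Proof of Theorem 1.** *Running time.* We claim that $P(\mathcal L_{t,\sigma})=P(\mathcal E_{t,\sigma})$, where the full lists use the functions $B_v$ constructed by the algorithm. Each transition maps a point $(\eta,h)$ to $(\Lambda(\eta),h+C(\eta))$, with $\Lambda$ affine and $C$ convex. Such a map sends the hull of a list into the hull of the image of the list. Moreover, all stored points belong to the full list, and compression preserves hulls. The claim follows by induction.

Each value of $B_v$ that is used is a convex combination of at most $D+1$ rounded values, and has bit length polynomial in $N+T$. By (2), the same holds for all stored points. Total weights are at most $q^m$. Theorem 2 and Lemma 1 now give the stated running time. In step 4, we factor out the largest height that carries positive weight before exponentiating.

*Error.* Let $F_{t,\sigma}(y)$ be the exact message, that is, the function of the list (2) with unit weights and with $A_v$ in place of $B_v$. It arises from the messages at time $t-1$ by summation, multiplication with positive functions, and integration over $y_v=\psi_v(x_v)$. These operations preserve uniform bounds on the relative error.

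Let $\epsilon_t$ be the supremum of $|F_{\mathcal L_{t,\sigma}}(y)/F_{t,\sigma}(y)-1|$ over $\sigma$ and $y$. By (4), the use of $B_v$ in step $t$ changes each term by a factor between $1$ and $\exp(ce^{-T})$. Every stored point comes from a trajectory whose exact height is smaller by at most $cme^{-T}\le1$. Hence $\exp(g_{\mathcal L_{t,\sigma}}(y))\le e\,F_{t,\sigma}(y)$, and compression adds relative error at most $9q^me^{-T}$.

Thus $1+\epsilon_t\le(1+\epsilon_{t-1})e^\delta$, and $\epsilon_m\le e^{\epsilon/8}-1\le\epsilon/4$. This changes the logarithm by at most $\epsilon/2$. ■

The proof shows more than the worst-case bound. On every instance, the running time is polynomial in $N$, $\log(1/\epsilon)$ and the number of extreme points that actually occur.

## 4 APPROXIMATE ML ESTIMATION

Clamping discrete variables gives a model of the same kind. Two runs of Algorithm 1 therefore yield any discrete marginal or conditional probability up to a factor $e^{\pm2\epsilon}$, however unlikely the evidence is.

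For completely observed data with rational empirical mean statistic $\tilde\mu$, the average log-likelihood is $\ell(\theta)=\langle\theta,\tilde\mu\rangle-A(\theta)$. Parameters may be tied linearly. Here, $N$ includes the description of $\tilde\mu$ and of the tying.

**Corollary 1 (ML Estimation)** *Suppose that every $A_v$ is finite on $\mathbb R^D$, as for Gaussians of known variance. Given an integer $B\ge1$, one can compute $\hat\theta$ with*

$$\ell(\hat\theta)\ge\max_{\|\theta\|_\infty\le B}\ell(\theta)-\epsilon$$

*in time $(mq)^{\mathcal O((\log m)^{\lceil c/2\rceil})}(N+\log(B/\epsilon))^{\mathcal O(1)}$.*

**Proof.** We use Theorem 4.3.13 of Grötschel et al. (1988). It takes a finite convex function with an approximate evaluation oracle, and a convex body with a membership oracle and known inner and outer balls. In oracle-polynomial time, it returns a point whose value is at most $\epsilon$ above the value at any point that lies $\epsilon$-deep in the body. Apply it to $-\ell$ and the cube of radius $B+1$, with Theorem 1 as the oracle. ■

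## 5 LOWER BOUNDS

Both reductions use scalar Gaussians, with $\psi_v(x)=(x,x^2)$. A Gaussian vertex contributes the square of a linear form in its neighbours. Accordingly, an *energy* is a function on a finite state space $\mathcal X$ of the form

$$H(s)=Q(s)-\sum_v\kappa_v\lambda_v(s)^2,\qquad\kappa_v>0,\tag{5}$$

where $Q$ is a quadratic polynomial and the $\lambda_v$ are linear forms, all rational. The model with potential $-\beta Q(s)+\sum_v\big(\lambda_v(s)x_v-x_v^2/(4\beta\kappa_v)\big)$ satisfies

$$A(\theta)=\tfrac12\sum_v\ln(4\pi\beta\kappa_v)+\ln\sum_se^{-\beta H(s)}.$$

The last term exceeds $-\beta\min H$ by a number in $[0,\ln|\mathcal X|]$. Take $\beta\ge4(\ln|\mathcal X|+2)$. If $\min H$ is an integer, it is then determined by any approximation of $A(\theta)$ with additive error $1$. It remains to show that minimizing energies is hard.

### 5.1 THE EXPONENT IS OPTIMAL

**Theorem 3 (Matching Lower Bound)** *Fix $c\ge1$. Under ETH, no algorithm approximates $A(\theta)$ with additive error $1$ in time $N^{o((\log N)^{\lceil c/2\rceil})}$. This holds for pairwise models whose discrete vertices form a path, with at most two discrete and $c$ Gaussian vertices per bag.*

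A *chain energy* is an energy on a sequence of blocks of bits, subject to two conditions. Each monomial of $Q$ lies within two consecutive blocks, and each $\lambda_v$ is supported on an interval of blocks. The *overlap* is the largest number of these intervals that contain one block.

We will simulate a wide block by long chains of narrow blocks. Regard a block of $pk$ bits as a string of $p$ digits in $\{0,\dots,2^k-1\}$.

**Readers:** Put $R=2^{k+\lceil\log_2p\rceil}$ and $\alpha=2^{-p}/(4p^2R^2)$. A *reader for digit $i_0\in[p]$* has blocks $t=0,\dots,2^p-1$. Block $t$ stores non-negative integers $r_t<R$ and $d_t,\rho_t<2^k$ in binary.

A position $t\ge1$ has *level* $l$ if it is an odd multiple of $2^{l-1}$. Along each level, assign alternating signs $\sigma_t$, starting with $+1$. This is the pattern of the reflected Gray code. Consider the equations

$$r_0=d_0=0,\qquad r_t-r_{t-1}=\sigma_td_t,\qquad\rho_t=\rho_{t-1}\quad(t\ge1),\qquad\rho_{2^{i_0-1}}=d_{2^{i_0-1}}.\tag{6}$$

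Level $l$ is *coherent* if all $d_t$ of that level have a common value $\delta_l$. The reader is *valid* if (6) holds and all levels are coherent. In that case, every block holds $\rho_t=\delta_{i_0}$. Every digit string $(\delta_1,\dots,\delta_p)$ occurs in a valid reader, because each $r_t$ is then a sum of a subset of the digits.

Coherence is a long-range condition, but a single negative square can enforce it. Let $\bar d_l$ be the average of $d_t$ over level $l$, and put $\xi=\sum_l\alpha^l\bar d_l$.

**Lemma 4 (Reader Penalty)** *There is a function $P$ that vanishes on valid readers and is at least $2^{-p-1}\alpha^{2p}$ otherwise, such that $P+\xi^2$ is a quadratic polynomial whose monomials lie within consecutive blocks.*

**Proof.** For $t$ of level $l$ and $i<l$, let $t^\pm=t\pm2^{i-1}$ and

$$\pi_{t,i}=-\tfrac12\sigma_t\sigma_{t^-}\big(r_{t^+}^2-r_{t^+-1}^2+r_{t^-}^2-r_{t^--1}^2\big).$$

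We always have $|\pi_{t,i}|\le R^2$. Suppose that (6) holds and that levels $1,\dots,i$ are coherent. For $1\le u\le2^{i-1}$, the positions $t+u$ and $t-u$ have the same level, which is at most $i$, and opposite signs. By induction, $r_{t+u}=r_{t-1-u}+\sigma_td_t$ for $0\le u\le2^{i-1}$. Substituting this for $r_{t^+}$ and $r_{t^+-1}$ gives

$$\pi_{t,i}=d_t\,\delta_i.\tag{7}$$

Let $\bar\pi_{l,i}$ be the average of $\pi_{t,i}$ over level $l$, and let $V_l$ be the variance of $d_t$ over that level. Let $C$ be the sum of the squared violations of (6). Define

$$P=C+\sum_l\alpha^{2l}V_l+2\sum_{i<l}\alpha^{i+l}\big(\bar\pi_{l,i}-\bar d_i\bar d_l\big).$$

The products of averages in this expression add up to $-\xi^2$. Everything else is $C$ plus a linear combination of the $d_t^2$ and $r_t^2$. Hence $P+\xi^2$ has the required form.

For a valid reader, (7) gives $P=0$. If (6) fails, then $P\ge1-2p^2R^2\alpha\ge1/2$. In the remaining case, let $j$ be the first incoherent level. By (7), the terms with $i<j$ in the last sum vanish. Level $j$ has at most $2^{p-1}$ integer entries, not all equal, so $V_j\ge2^{-p}$. Therefore

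$$P\ge\alpha^{2j}(2^{-p}-2p^2R^2\alpha)=2^{-p-1}\alpha^{2j}.\qquad■$$

**Lemma 5 (Narrowing)** *Let $H$ be a chain energy with blocks of $pk$ bits. In time polynomial in $2^p$ and the size of $H$, one can construct a chain energy with the same minimum and with blocks of $3k+\lceil\log_2p\rceil$ bits. The overlap grows by at most two, and by at most one if $H$ has a single block.*

**Proof.** The new chain has one *stretch* for each old block $u$. Consider every ordered pair of digit positions in the old blocks $u$ and $u+1$, equal positions included. For the last stretch, use block $u$ only. For each pair, the stretch contains a reader for the first digit, followed directly by a reader for the second. Each reader is assigned to the old block whose digit it reads.

Where the two readers of a pair meet, both digits are available in the registers $\rho$ of consecutive blocks. Rewrite each monomial of $Q$ at such a place. In each $\lambda_v$, replace every bit of block $u$ by a copy in stretch $u$. This gives a chain energy $\tilde H$ of no larger overlap.

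Let $\bar\xi_u$ be the average of $\xi$ over the $n_u$ readers assigned to block $u$, and put

$$\Pi=\sum_u\ \sum_{\mathcal R\text{ assigned to }u}\big(P_{\mathcal R}+(\xi_{\mathcal R}-\bar\xi_u)^2\big).$$

The inner sum equals $\sum_{\mathcal R}(P_{\mathcal R}+\xi_{\mathcal R}^2)-n_u\bar\xi_u^2$. By Lemma 4, it needs only one negative square, which is supported on the stretches $u-1$ and $u$. Each stretch thus meets at most two new intervals, and only one if $H$ has a single block.

In valid readers, distinct digit strings give values of $\xi$ that differ by at least $\alpha^p/2$, since $2^{k+1}\alpha\le1/2$. Hence $\Pi=0$ exactly when all readers are valid and all readers of each old block hold the same string. Otherwise, $\Pi\ge\gamma=2^{-p-3}\alpha^{2p}$.

The zeros of $\Pi$ represent exactly the old states, and on them $\tilde H$ agrees with $H$. Output $\tilde H+\Gamma\Pi$, where $\Gamma\gamma$ exceeds twice the sum of the absolute coefficients of $\tilde H$. ■

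**Proof of Theorem 3.** Take a graph on $n$ vertices. Its independence number is $-\min H$ for

$$H(b)=-\sum_ib_i+2\sum_{\{i,j\}\text{ an edge}}b_ib_j.$$

This is a chain energy with one block and overlap zero. Let $a=\lceil c/2\rceil$ and $p=\lceil n^{1/(a+1)}\rceil$. Apply Lemma 5 $a$ times, padding blocks with unused bits where necessary.

The final overlap is at most $2a-1\le c$. The blocks have $\mathcal O(n/p^a+\log p)=\mathcal O(p)$ bits, and the construction takes time $2^{\mathcal O(p)}$. Make each block one discrete variable. Let bag $t$ contain blocks $t$ and $t+1$, together with the Gaussians whose interval contains $t$. Then $N=2^{\mathcal O(p)}$. An algorithm as in the theorem would find the independence number in time $2^{o(p^{a+1})}=2^{o(n)}$. ■

### 5.2 HARDNESS AT TREEWIDTH TWO

**Theorem 4 (Series-Parallel Graphs)** *Approximating $A(\theta)$ with additive error $1$ is NP-hard for pairwise models on bipartite graphs of treewidth two, with Gaussian variables on one side and binary variables of degree two on the other.*

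**Proof.** We use energies on series-parallel multigraphs. The vertices are Gaussians and the edges are discrete variables. The form $\lambda_v$ involves only edges at $v$, and $Q$ is *separable*: it is a sum of univariate quadratics. The graph of the corresponding model is obtained by subdividing every edge, so it has treewidth at most two.

For even $M$, let $\Lambda_M=\{-\frac{M-1}2,-\frac{M-3}2,\dots,\frac{M-1}2\}$. Each element of $\Lambda_{M^2}$ is uniquely of the form $Ma+b$ with $a,b\in\Lambda_M$. We repeatedly use the identity

$$(y-y')^2=2y^2+2y'^2-(y+y')^2.\tag{8}$$

*Large alphabets.* The NP-complete problem Partition asks whether positive integers $n_1,\dots,n_r$ have a signed sum of zero. Let $M_0$ be the least number of the form $2^{2^j}$ with $M_0\ge4\sum_in_i+2$. Take a path of $r$ double edges. The $i$-th pair carries variables $z_i\in\Lambda_{M_0}$ and $e_i\in\Lambda_2$. With $y_i^\pm=z_i\pm2n_ie_i$, put

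$$H=2(y_1^--\tfrac12)^2+\sum_{i<r}(y_i^+-y_{i+1}^-)^2+2(y_r^+-\tfrac12)^2.$$

Since $(y_i^+)^2+(y_i^-)^2$ is separable, (8) shows that $H$ is a separable function minus $\sum_{i<r}(y_i^++y_{i+1}^-)^2$. It thus has the required form, with zero linear forms at the two end vertices. Its minimum is a non-negative integer, and is zero exactly when a partition exists.

*Halving the number of bits.* Let $z\in\Lambda_{M^2}$ be an edge between $u$ and $v$. Replace it by three new vertices $o,w,\bar w$ and eight edges with values in $\Lambda_M$:

- $a$ and $b$ join $o$ to $w$, while $a'$ joins $o$ to $u$ and $b'$ joins $w$ to $u$;
- $\bar a$ and $\bar b$ join $o$ to $\bar w$, while $\bar a'$ joins $o$ to $v$ and $\bar b'$ joins $\bar w$ to $v$.

This gadget is series-parallel with terminals $u$ and $v$. Define

$$\lambda=Ma+b+Ma',\qquad\mu=Mb-a+Mb',$$

$$S=(Ma+b-Ma')^2-b^2+(Mb-a-Mb')^2-a^2,$$

and define $\bar\lambda,\bar\mu,\bar S$ in the same way from the barred variables.

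For a non-zero integer $i$ and $|y|\le(M-1)/2$, we have $(Mi+y)^2-y^2\ge M$. Hence $S=0$ if $(a',b')=(a,b)$, and $S\ge M$ otherwise. When $S=0$, the value $\lambda=2Ma+b$ determines $(a,b)$, and distinct values differ by at least one. Consequently,

$$P=S+\bar S+\tfrac12(\lambda-\bar\lambda)^2$$

vanishes if all four pairs of digits agree, and is at least $1/2$ otherwise.

The cross terms in $(Ma+b)^2+(Mb-a)^2$ cancel. By (8), $S+\lambda^2+\mu^2$ is therefore separable, and

$$P=\text{separable}-\mu^2-\bar\mu^2-\tfrac12(\lambda+\bar\lambda)^2.$$

The three squares involve only edges at $w$, $\bar w$ and $o$, respectively.

Now replace $z$ by $Ma'+b'$ in the form at $u$, by $M\bar a'+\bar b'$ in the form at $v$, and by $Ma+b$ in its linear term. Replace the term $z^2$ in $Q$ by

$$(M^2+\tfrac12)a^2+(2M^2+1)b^2-\tfrac12\mu^2,$$

which equals $(Ma+b)^2$ when $P=0$. Do this for all edges with alphabet $\Lambda_{M^2}$, and call the result $\tilde H$. Add $\Gamma P$ for each gadget. Here, $\Gamma$ exceeds $4\max|\tilde H|$ and is large enough to keep the coefficient of each $\mu^2$ negative. The result is an energy of the required form with the same minimum.

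*Size.* After $j=\log_2\log_2M_0$ rounds, all variables are binary. There are $\mathcal O(r8^j)=\mathcal O(r(\log M_0)^3)$ of them. A suitable $\Gamma$ is obtained from the sum of the absolute coefficients, and each round multiplies that sum by at most $(rM_0)^{\mathcal O(1)}$. Denominators gain $\mathcal O(1)$ bits per round. The reduction is therefore polynomial. ■

## 6 CONCLUSION

Polynomial approximation of the exponential needs no norm bound when it is applied separately to groups of mixture components with comparable distances to the facets of their hull. The cost of inference is then governed by the number of extreme components. For mixed models with non-adjacent continuous variables, at most $c$ of them per bag of a path decomposition, the resulting complexity is $N^{\Theta((\log N)^{\lceil c/2\rceil})}$ under ETH. At treewidth two, the problem is already NP-hard.

These results concern worst-case complexity. The hard instances use large parameters encoded in binary, and the constants in the exponent of Algorithm 1 grow with $c$ and $D$. We make no claim about its practical speed. It remains open whether inference is quasi-polynomial on every minor-closed class of graphs that excludes some series-parallel graph. By Theorem 4, no other minor-closed class can have this property unless NP has quasi-polynomial algorithms.

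## References

D. L. Alspach and H. W. Sorenson. Nonlinear Bayesian estimation using Gaussian sum approximations. *IEEE Transactions on Automatic Control*, 17(4), 1972.

F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *European Symposium on Algorithms*, 2022.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

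A. Khajavirad. A polynomial-time solvable class of sparse box-constrained polynomial optimization problems. arXiv:2604.25033, 2026.

S. L. Lauritzen. Propagation of probabilities, means, and variances in mixed graphical association models. *Journal of the American Statistical Association*, 87(420), 1992.

S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50(2), 1988.

U. Lerner and R. Parr. Inference in hybrid networks: Theoretical limits and practical algorithms. In *Uncertainty in Artificial Intelligence*, 2001.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22(4), 2012.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.

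E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *European Symposium on Algorithms*, 2006.

L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. *Proceedings of the National Academy of Sciences*, 101(46), 2004.

N. Piatkowski and K. Morik. Stochastic discrete Clenshaw-Curtis quadrature. In *International Conference on Machine Learning*, 2016.

N. Piatkowski and K. Morik. Fast stochastic quadrature for approximate maximum-likelihood estimation. In *Uncertainty in Artificial Intelligence*, 2018.

V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, 81, 1957.

Z. Zeng, P. Morettin, F. Yan, A. Vergari, and G. Van den Broeck. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. In *International Conference on Machine Learning*, 2020.
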